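# When the random Tukey depth determines the sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random Tukey depth based on finitely many directions almost surely separates a discrete distribution from a competitor fixed in advance. We ask when it separates it from all competitors at once. In $\mathbb R^p$, $p\ge2$, a symmetric set of directions does so for every finitely supported distribution if and only if each of its nonempty relatively open subsets spans $\mathbb R^p$. Thus no finite set does. Typical samples behave differently. For $n$ observations from an elliptical log-concave density and fixed directions in general position, $p+2$ directions determine the sample with probability tending to one if $p\ge3$, whereas $p+1$ directions lose on the order of $\sqrt n$ observations. The plane is exceptional: for standard Gaussian samples and $O(n)$ independent uniform directions, the probability of failure stays bounded away from zero.

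*Key words and phrases:* random Tukey depth, characterization, reconstruction, empirical distribution, one-dimensional projections.

*A.M.S. subject classification:* 62H05, 60D05.

## 1 Introduction

A depth measures how central a point is with respect to a probability distribution $P$. On the real line, the usual choice is $D_1(t,P)=\min\{P(-\infty,t],P[t,\infty)\}$. If $P$ is defined on $\mathbb R^p$, $p\ge 2$, let $P_v$ be its image under $y\mapsto\langle y,v\rangle$. Every nonempty set $V$ of unit vectors then gives a depth,
$$D_V(x,P)=\inf_{v\in V}D_1(\langle x,v\rangle,P_v).$$
The whole sphere gives the Tukey depth [17]. A set of $k$ independent directions with a common absolutely continuous distribution gives the random Tukey depth [2, 4].

The Tukey depth characterizes empirical distributions [16] and finitely supported ones [7], which can be reconstructed from it [8]. It does not characterize all distributions [11]. For the random depth, Cuesta-Albertos and Nieto-Reyes [3, Theorem 2.3] showed that, if $P$ is discrete and $Q\ne P$, then the two depths differ almost surely, even when $k=1$.

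In that theorem $Q$ is chosen before the directions. Somebody who receives the depth of a sample and wants to recover the data needs more, because every $Q$ has to be excluded with the same directions.

**Definition 1.1** *The set $V$ determines $P$ if $P$ is the only Borel probability $Q$ such that $D_V(x,Q)=D_V(x,P)$ for every $x\in\mathbb R^p$.*

Which sets of directions determine a sample, and how large must they be? If the projections themselves are known, the question is classical. In the plane, any $n+1$ nonparallel directions identify a distribution with $n$ atoms [6, 14]; see [9] for the problem in higher dimensions. The depth, however, keeps only a minimum, so a new direction can hide what the others showed. The work we know on the choice of $k$, such as [1, 2, 12], concerns how well the random depth approximates other depths.

Theorem 2.2 identifies the sets $V$ for which Koshevoy's theorem [7] holds. In the plane they are those for which $V\cup(-V)$ has no isolated point. An arbitrarily short arc works, and it stops working when one isolated direction is added. In particular, the theorem of Rényi and Heppes has no analogue for the depth, even for three points in the plane.

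We then fix $k$ directions in general position and draw $n$ observations from an elliptical log-concave density, such as a Gaussian one. Theorem 2.6 gives the number of observations lost, as defined in (2) below:

| Directions | Observations lost as $n\to\infty$ |
|---|---|
| $k\le p$ | all of them |
| $k=p+1$ | of exact order $\sqrt n$, in probability |
| $k\ge p+2$, $p=2$ | bounded in probability |
| $k\ge p+2$, $p\ge3$ | none, with probability tending to one |

Proposition 2.7 shows that some symmetry is needed here. Finally, Theorem 2.9 shows that the exception in the plane is real. Five directions suffice for large Gaussian samples in $\mathbb R^3$. For standard Gaussian samples in $\mathbb R^2$, the probability of success cannot tend to one with $O(n)$ independent uniform directions.

Our proofs do not use [3]. Its Lemma 2.2 fails for infinite $V$: take $P$ uniform on $(\pm1,0)$, $x=0$, $x_n=(0,1/n)$, and $V$ dense and avoiding $(0,\pm1)$. See [10] for a critical review of the early characterization results. Corollary 2.3 covers infinitely many independent directions when the support is finite.

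We do not know whether $k/n\to\infty$ is sufficient in the plane.

## 2 Main Results

Write $\pm V=V\cup(-V)$. Vectors are *in general position* if any $p$ or fewer of them are linearly independent. For a unit vector $v$ and $0<\alpha<1$, let
$$\begin{aligned}
H_{x,v}&=\{y:\langle y-x,v\rangle=0\},\\
S_{x,v}&=\{y:\langle y-x,v\rangle\ge0\},\\
q_\alpha(v,P)&=\max\{t:P_v[t,\infty)\ge\alpha\}.
\end{aligned}$$
The interior of $S_{x,v}$ is $S^o_{x,v}$. We have $D_V(x,P)=\inf_{v\in\pm V}P(S_{x,v})$, so
$$\{x:D_V(x,P)\ge\alpha\}=\bigcap_{v\in\pm V}\{x:\langle x,v\rangle\le q_\alpha(v,P)\},\tag{1}$$
which is closed and convex.

We begin with a sufficient condition. Like the reconstruction procedures in [8, 16], its proof works from the outside inwards.

**Proposition 2.1** *Let $P$ have finite support. For each atom $z$, put $M_z=\{v\in\pm V:P(S_{z,v})=D_V(z,P)\}$. Assume that every $M_z$ contains either*

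*(i) an infinite sequence in general position, or*

*(ii) a basis $v_1,\dots,v_p$ together with a combination $v_0$ of it with positive coefficients.*

*Then $V$ determines $P$.*

PROOF.- Suppose that $Q\neq P$ has the same depth $D$, and let $\nu=Q-P$. The function $D$ takes finitely many values. Let $\alpha$ be its minimum on the support of $|\nu|$. The sets $R=\{D\ge\alpha\}$ and $R'=\{D>\alpha\}$ are closed and convex.

We first show that $\nu$ is nonnegative outside $R'$. Its negative part is carried by atoms of $P$, so it suffices to consider an atom $z$ with $D(z)=\alpha$. If $v\in M_z$, the points of $S^o_{z,v}$ have depth at most $\alpha-P(\{z\})$. Therefore
$$|\nu|(S^o_{z,v})=0,\qquad \nu(S_{z,v})=Q(S_{z,v})-\alpha\ge0.$$
In case (i), each point other than $z$ lies on at most $p-1$ of the hyperplanes $H_{z,v_m}$. Hence $|\nu|(H_{z,v_m}\setminus\{z\})\to0$ and $\nu(\{z\})\ge0$. In case (ii), the sets $S^o_{z,v_i}$, $1\le i\le p$, cover $S_{z,v_0}\setminus\{z\}$. Hence $\nu(\{z\})=\nu(S_{z,v_0})\ge0$.

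Now take a point of depth $\alpha$ in the support of $|\nu|$, and a closed ball $B$ around it which misses $R'$. The restriction of $\nu$ to $B$ is a nonzero positive measure carried by $B\cap R$. By the centerpoint theorem [13], there is a point $x$ such that
$$\nu(B\cap S_{x,v})\ge\delta:=\nu(B)/(p+1)\quad\text{for every }v.$$
Necessarily $x\in B\cap R$, so $D(x)=\alpha$.

Let $v\in\pm V$. If $S_{x,v}$ meets $R'$, then $Q(S_{x,v})\ge\min_{R'}D>\alpha$. Otherwise, $Q(S_{x,v})=P(S_{x,v})+\nu(S_{x,v})\ge\alpha+\delta$. Thus $D_V(x,Q)>\alpha$, a contradiction. •

**Theorem 2.2** *The set $V$ determines every finitely supported distribution if and only if every nonempty relatively open subset of $\pm V$ spans $\mathbb R^p$. If this condition fails, two different finitely supported distributions have the same depth $D_V$.*

PROOF.- Assume the condition, and let $P$ have finite support. The set $M_z$ is nonempty because $P$ takes finitely many values. It is relatively open because the atoms outside $S_{z,v}$ stay outside when $v$ is slightly changed. Every linear hyperplane meets $\pm V$ in a relatively closed, nowhere dense set, so finitely many of them cannot cover $M_z$. We can therefore choose inductively a sequence in general position in $M_z$, and Proposition 2.1 applies.

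Conversely, let $U\subset\pm V$ be relatively open and orthogonal to a unit vector $e$, and let $v_0\in U$.

Suppose first that there are $v_1,\dots,v_p\in\pm V$ such that $v_0,\dots,v_p$ are in general position. After changing signs, $-v_0=\sum_{i=1}^pc_iv_i$ with $c_i>0$. Use the coordinates $y_i=c_i\langle y,v_i\rangle$, so that $\langle y,v_0\rangle=-\sum_i y_i$.

Let $a_j$, $1\le j\le p$, have coordinates $\delta_{ij}-1/p$. These points are the vertices of a simplex in $v_0^\perp$ with the origin in its relative interior. The directions of $\pm V$ outside $\pm U$ stay away from $\pm v_0$. Hence there is $c>0$ such that $\max_j\langle a_j,v\rangle\ge c$ for all of them.

Put $z=\varepsilon v_0$ and $z'=\varepsilon(v_0+e)$. Take $\varepsilon>0$ so small that both points have norm less than $c$ and coordinates in $(-1/p,1-1/p)$. Let $P$ be uniform on $\{a_1,\dots,a_p,z\}$ and $Q$ uniform on $\{a_1,\dots,a_p,z'\}$.

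The atom $z$ comes second in each of the directions $v_1,\dots,v_p$. So, if $D_V(x,P)\ge2/(p+1)$, then $x_i\le z_i$ for all $i$, and $\langle x,v_0\rangle\ge\varepsilon$. But then $S_{x,v_0}$ contains no $a_j$, which is impossible. The same holds for $Q$.

Thus both depths take only the values $0$ and $1/(p+1)$. By (1), they depend only on the largest projection of an atom in each direction of $\pm V$. For $v\in\pm U$ we have $\langle z,v\rangle=\langle z',v\rangle$. For the other directions, the largest projection is that of some $a_j$. The depths therefore coincide.

If there are no such $v_1,\dots,v_p$, consider a maximal family in general position which contains $v_0$. It has at most $p$ elements, and each vector of $V$ lies in the span of at most $p-1$ of them. So $V$ is covered by finitely many hyperplanes $e_1^\perp,\dots,e_m^\perp$.

We now use the classical switching construction of discrete tomography. The signed measure $(\delta_0-\delta_{e_1})*\dots*(\delta_0-\delta_{e_m})$ is nonzero, as its Fourier transform shows, and its projections on the directions of $V$ vanish. Its normalized positive and negative parts have the same depth. •

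**Corollary 2.3** *Let $v_1,v_2,\dots$ be independent, with a common absolutely continuous distribution $\mu$ on the sphere. With probability one, both of the following hold.*

*(a) Every finitely supported $P$ is determined by the whole sequence, and by $\{v_1,\dots,v_k\}$ for all $k$ beyond some value depending on $P$ and the sequence.*

*(b) For every finite $k\ge p+1$, two different samples of size $p+1$ have the same depth based on $v_1,\dots,v_k$.*

PROOF.- The directions are almost surely in general position, so (b) follows from the preceding construction with $U=\{v_0\}$.

For (a), fix a countable base of the sphere. Almost surely, no basic set of $\mu$-measure zero contains a $v_i$. In a basic set of positive measure, $p+1$ independent directions form a configuration of type (ii) with positive probability, as one sees near a Lebesgue density point of the set where the density of $\mu$ is positive. So, almost surely, every nonempty relatively open subset of $\{\pm v_1,\pm v_2,\dots\}$ contains such a configuration.

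This applies to the sets $M_z$ of the whole sequence. Once these configurations have been drawn, they also minimize among the directions drawn so far, and Proposition 2.1 applies. •

We now turn to random samples. From here on $V=\{v_1,\dots,v_k\}$ is finite, and $P_n$ is the empirical distribution of independent observations $X_1,\dots,X_n$ from a density. The *number of observations lost* is
$$\Lambda_n=\sup\Big\{\sum_{i=1}^n\big(1-nQ(\{X_i\})\big)_+\;:\;D_V(\cdot,Q)=D_V(\cdot,P_n)\Big\}.\tag{2}$$
This is $n$ times the largest total variation distance from $P_n$ to a distribution with the same depth. In particular, $V$ determines $P_n$ if and only if $\Lambda_n=0$.

Let $t_j(v)$ be the $j$-th largest of the numbers $\langle X_i,v\rangle$. Then $q_\alpha(v,P_n)=t_j(v)$ for $(j-1)/n<\alpha\le j/n$.

We will use a standard property of uniform order statistics [15]. For every $\varepsilon>0$ there is $C$, independent of $n$, such that, with probability at least $1-\varepsilon$,
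$$\Big|U_{(j)}-\frac jn\Big|\le\frac C{\sqrt n}\quad\text{and}\quad\frac j{Cn}\le U_{(j)}\le\frac{Cj}n\qquad\text{for all }j\le n.\tag{3}$$

The next two lemmas describe what the depth hides and what it shows.

**Lemma 2.4** *Let $J\le n$ be such that $D_V(\cdot,P_n)<J/n$ everywhere, and put $I_v=(-t_J(-v),t_J(v))$. Suppose that another sample of size $n$ has, for every $v\in V$, the same projections outside $I_v$, counted with multiplicity. Then it has the same depth.*

PROOF.- Both samples have the same $t_j(\pm v)$ for $j\le J$. By (1), their depth regions agree up to the level $J/n$, where they are empty. •

**Lemma 2.5** *Let the observations have a spherically symmetric log-concave density, and let $V$ be fixed. For every $\varepsilon>0$ there is $K$ such that, for large $n$, the following holds with probability at least $1-\varepsilon$. If $D_V(\cdot,Q)=D_V(\cdot,P_n)$ and $v\in V$, then $Q_v$ and $(P_n)_v$ coincide outside $[-K/\sqrt n,K/\sqrt n]$.*

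PROOF.- Choose $\lambda>1$ such that $\lambda\langle w,w'\rangle<1$ for all distinct $w,w'\in\pm V$. The function $G(t)=\Pr(\langle X_1,w\rangle>t)$ does not depend on $w$. It is continuous and log-concave, with $G(0)=1/2$ and $G'(0)<0$. In particular,
$$2G(\lambda t)\le(2G(t))^\lambda,\qquad t\ge0.\tag{4}$$

Put $U_j(w)=2G(t_j(w))$ and $u=2j/n$. By (3), there is $C>1$ such that, with probability at least $1-\varepsilon$, we have $|U_j(w)-u|\le C/\sqrt n$ and $u/C\le U_j(w)\le Cu$ for all $j$ and $w$. We claim that, for a suitable $K'$ and large $n$, this implies
$$U_j(w')^\lambda<U_j(w)<1\quad\text{for all }w,w'\in\pm V,\text{ whenever }u\le1-K'/\sqrt n.\tag{5}$$
If $u$ is below a small constant $u_0$, then $(Cu)^\lambda<u/C$ and $Cu<1$, which gives (5). For $u\ge u_0$, use that $s^\lambda\le s-c(1-s)$ on $[u_0/2,1]$ for some $c>0$. It is then enough to take $c(K'-C)>2C$.

Fix $j$ as in (5). By (4), $0<t_j(w)\le\lambda t_j(w')$. So the point $x=t_j(w)w$ satisfies $\langle x,w'\rangle<t_j(w')$ for every $w'\ne w$. For $(j-1)/n<\alpha\le j/n$, the region (1) of $P_n$ therefore coincides near $x$ with the halfspace $\{y:\langle y,w\rangle\le t_j(w)\}$.

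This is also the region of $Q$. One of the finitely many constraints which define it for $Q$ is active at $x$, and its normal can only be $w$. Hence $q_\alpha(w,Q)=t_j(w)$.

Thus the quantiles of $Q_w$ and $(P_n)_w$ agree for $\alpha\le j^*/n$, where $j^*$ is the last index allowed in (5). Since $1-U_{j^*}(w)=O(n^{-1/2})$ and $G'(0)<0$, we have $t_{j^*}(w)\le K/\sqrt n$ for some constant $K$. The two projections therefore agree on $(K/\sqrt n,\infty)$. •

We can now prove the main result on samples. By conditioning on the directions, it also applies to the random Tukey depth with fixed $k$, when the directions are drawn independently of the sample.

**Theorem 2.6** *Let the observations have an elliptically symmetric log-concave density on $\mathbb R^p$, and let $V$ be a fixed set of $k$ directions in general position.*

*(a) If $k\le p$ and $n\ge2$, then $\Lambda_n=n$ almost surely.*

*(b) If $k=p+1$, then for every $\varepsilon>0$ there is $c>0$ such that $\Pr(c\sqrt n\le\Lambda_n\le\sqrt n/c)\ge1-\varepsilon$ for large $n$.*

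*(c) If $k\ge p+2$ and $p=2$, then $\Lambda_n$ is bounded in probability.*

*(d) If $k\ge p+2$ and $p\ge3$, then $\Pr(\Lambda_n=0)\to1$.*

PROOF.- After an affine change of variables, which preserves general position, the density is spherically symmetric. Its marginals of every dimension are symmetric and log-concave. Hence they are bounded, and they are continuous and positive near the origin.

For (a), complete $V$ to a basis and use the projections on this basis as coordinates. Permute the first coordinates of the observations cyclically. No projection changes as a set, and almost surely none of the new points is an observation.

From now on, $r=k-p\ge1$.

*Upper bounds.* Almost surely, the observations have distinct projections on each $v_l$. Also almost surely, a point lying on $p+1$ hyperplanes $H_{X_{i_l},v_l}$ with different normals is an observation. Indeed, those normals satisfy a relation $\sum c_lv_l=0$, which gives $\sum c_l\langle X_{i_l},v_l\rangle=0$. No proper subsum of $\sum c_lv_l$ vanishes, so this has probability zero unless all the $i_l$ are equal.

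We count incidences, in the spirit of [6, 14]. Work on the event of Lemma 2.5, and let
$$B_l=\{x:|\langle x,v_l\rangle|\le K/\sqrt n\},\qquad m(x)=\#\{l:x\in B_l\}.$$
Let $Q$ have the same depth as $P_n$, and let $\nu^+-\nu^-$ be the Jordan decomposition of $Q-P_n$. The measures $\nu^+$ and $\nu^-$ have the same total mass and the same mass on each $B_l$.

An observation lying outside some slab has $Q$-mass at most $1/n$, and so has no $\nu^+$-mass. Moreover, $Q$-almost every $x$ with $m(x)<r$ lies on at least $p+1$ hyperplanes as above, and so is such an observation. It follows that $m\ge r$ almost everywhere for $\nu^+$, and
$$\int(m-r)\,d\nu^-=\int(m-r)\,d\nu^+\ge0.\tag{6}$$
Since $m-r\le p$, this gives $\nu^-(m<r)\le p\,\nu^-(m>r)$. As $\nu^-\le P_n$,
$$\Lambda_n\le(p+1)\,\#\{i:m(X_i)\ge r\}.$$
The right-hand side has expectation $O(n^{1-\min(r,p)/2})$. This proves the upper bound in (b), statement (c), and statement (d) for $r\ge3$.

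*The case $r=2$, $p\ge3$.* With probability tending to one, $m(X_i)\le2$ for all $i$. Then (6) shows that both $\nu^+$ and $\nu^-$ are carried by $\{m=2\}$.

Suppose that $\nu^+\neq0$. The projections of $\nu^+$ and $\nu^-$ agree outside the central intervals. Hence there is a point $x$ with $m(x)=2$ which is not an observation and has the following property. For each $l$ in $L=\{l:x\notin B_l\}$, there is an observation $X_{i_l}$ with
$$m(X_{i_l})=2,\qquad \langle X_{i_l},v_l\rangle=\langle x,v_l\rangle.$$
As $|L|=p$, the number $s$ of distinct observations involved is at least two. Take $a\notin L$ and write $v_a=\sum_{l\in L}c_lv_l$, where all $c_l\ne0$. Since $x\in B_a$,
$$\Big|\sum_{l\in L}c_l\langle X_{i_l},v_l\rangle\Big|\le K/\sqrt n.\tag{7}$$

One of these observations, say $X$, is used for a set of indices $L'$ with $1\le|L'|\le\lfloor p/2\rfloor\le p-2$. It lies in two slabs $B_b,B_{b'}$, and $b,b'\notin L'$. So the vectors $v_b$, $v_{b'}$ and $\sum_{l\in L'}c_lv_l$ are linearly independent.

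Fix all the indices. Given the other observations, the probability that $X\in B_b\cap B_{b'}$ and (7) holds is $O(n^{-3/2})$. Each of the other $s-1$ observations lies in two slabs with probability $O(1/n)$. There are $O(n^s)$ choices of indices, so such a configuration exists with probability $O(n^{-1/2})$. This completes (d).

*The lower bound in (b).* Write $v_k=\sum_{l\le p}c_lv_l$. Let $f_0$ be the one-dimensional marginal density at zero. For $a>0$, put
$$J=\lfloor n/2-af_0\sqrt n\rfloor,\qquad Z_l=\frac1{2f_0\sqrt n}\sum_i\operatorname{sign}\langle X_i,v_l\rangle.$$
The Bahadur representation of sample quantiles [5] gives $\sqrt n\,t_J(\pm v_l)=a\pm Z_l+o_P(1)$. By (1), the existence of a point of depth at least $J/n$ implies
$$\Big|Z_k-\sum_{l\le p}c_lZ_l\Big|\le a\Big(1+\sum_{l\le p}|c_l|\Big)+o_P(1).$$
The variable inside the absolute value has a nondegenerate normal limit, because the corresponding combination of signs jumps across $v_k^\perp$. So, for small $a$ and large $n$, Lemma 2.4 applies with probability as close to one as we wish.

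Let $\delta=a/(4\sqrt n)$. If $b_0$ is large, then, again with probability close to one, $I_{v_k}$ contains $[(b-1)\delta,(b+2)\delta]$ for some integer $|b|\le b_0$. Consider the cells
$$C_{b,s}=\{x:\ b\delta\le\langle x,v_k\rangle<(b+1)\delta,\ \ s\delta\le c_1\langle x,v_1\rangle<(s+1)\delta\}$$
for integers $0\le s\le c'\sqrt n$, with $c'$ small. Each cell has probability of order $1/n$, so it contains at least two observations with probability bounded away from zero. These events are negatively correlated, being increasing functions of different multinomial counts. By Chebyshev's inequality, with probability tending to one, at least $c\sqrt n$ of them occur for every $|b|\le b_0$.

Take the value of $b$ found above, and use $\langle\cdot,v_1\rangle,\dots,\langle\cdot,v_p\rangle$ as coordinates. In each of those cells, exchange the first coordinates of two observations. The projections on $v_1,\dots,v_p$ are unchanged as sets. Those on $v_k$ move by less than $\delta$ and stay in $I_{v_k}$. The new points are not observations, so Lemma 2.4 gives $\Lambda_n\ge2c\sqrt n$. •

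It matters in (b) that the directions do not depend on the sample size. A given sample is determined by any $p+1$ directions of type (ii) which are so close together that they put it in the same strict order. This follows from Proposition 2.1.

Symmetry matters too. In the next result, the condition on the maximal depth says that the $k$ median hyperplanes of $P$ have no common point.

**Proposition 2.7** *Let the observations come from a distribution $P$ with a positive density, and let $V$ be in general position. Assume that $D_V(\cdot,P)$ has maximum $\alpha^*<1/2$, attained at a point $x^*$ where at most $3p$ directions realize the minimum. (The last requirement is automatic if $k\le3p$.) Then $\liminf_n\Lambda_n/n>0$ almost surely.*

PROOF.- Let $M=\{w\in\pm V:P(S_{x^*,w})=\alpha^*\}$. It contains no opposite vectors. There is a vector $e$ with $\langle e,w\rangle<0$ for all but at most $p$ elements of $M$. This is trivial if $|M|\le p$. Otherwise, take $e\neq0$ orthogonal to $p-1$ of them. Choose its sign so that at most $p$ of the remaining ones, which number at most $2p+1$, have positive product with it. Then perturb $e$ to make the first $p-1$ products negative.

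For small $\varepsilon>0$, the point $x^*+\varepsilon e$ has one-dimensional depth greater than $\alpha^*$ in every direction of $V$ outside some basis $V_0\subset V$. Use the projections on $V_0$ as coordinates. There are $\eta>0$ and a box $O$ around this point on which those depths exceed $\alpha^*+2\eta$.

Let $J=\lceil(\alpha^*+\eta)n\rceil$. By the Glivenko–Cantelli theorem, almost surely for large $n$, Lemma 2.4 applies and $O$ projects into $I_v$ for every $v\in V\setminus V_0$. Permuting cyclically the first coordinates of the observations in $O$ gives $\Lambda_n\ge nP_n(O)$. •

Our last result concerns the plane. It needs an estimate for random walks.

**Lemma 2.8** *Let $\xi_t$, $0\le t\le n$, be a simple symmetric random walk, and put $\xi'_t=\xi_n-\xi_{n-t}$. For every $A\ge10$ there is $c>0$ with the following property. For large $n$ and every integer $1\le g\le n$, with probability at least $cg/n$, both $\xi_t$ and $\xi'_t$*

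- *exceed $\min\{At/\sqrt n,\sqrt n\}$ for $g\le t\le n-g$, and*
- *are at most $1.2\sqrt n$ for $n/4\le t\le3n/4$.*

PROOF.- Put $b=A/\sqrt n$, $h=\sqrt n/(100A)$ and $W_t=\xi_t-bt$. The event increases with $g$, so we may assume that $g\le h^2/100$.

With probability bounded below, $\sqrt g\le\xi_g\le3\sqrt g$, and then $\sqrt g/2\le W_g<h$. Condition on such a value. Let $\tau$ be the first time after $g$ at which $W$ leaves $(0,h)$, and let $\rho=\Pr(W_\tau\ge h)$.

For large $n$, both $e^{4bW_t}$ and $W_t^2-t/2$ are submartingales between times $g$ and $\tau$. Optional stopping gives
$$\rho\ge\frac{4bW_g}{e^{4b(h+1)}-1}\ge\frac{\sqrt g}{4h},\qquad E(\tau-g)\le2\rho(h+1)^2+8\le3\rho h^2.$$
By Markov's inequality, with probability at least $\rho/2$ we have $W_\tau\ge h$ and $\tau\le7h^2$. In that case $bt<\xi_t\le2h$ for $g\le t\le\tau$.

The same argument applies to $\xi'$, with a time $\tau'$, and it involves different increments. So both events occur with probability at least $c'g/n$. Given the two stopped paths, the increments between $\tau$ and $n-\tau'$ are still independent fair signs.

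Define a path $\psi$ on $[\tau,n-\tau']$ as follows. It starts at $\xi_\tau$, rises with slope $b$ to $1.1\sqrt n$, stays constant, and finally rises with slope $b$ to end at $2.2\sqrt n-\xi'_{\tau'}$. It is constant on $[n/4,3n/4]$, and
$$\psi(t)\ge\min\{bt+h,\,1.1\sqrt n\},\qquad 2.2\sqrt n-\psi(t)\ge\min\{b(n-t)+h,\,1.1\sqrt n\}.$$

After rescaling, these paths belong to a compact family of $A$-Lipschitz functions. By Donsker's theorem and the full support of Wiener measure, $|\xi_t-\psi(t)|\le h/3$ throughout $[\tau,n-\tau']$ with conditional probability bounded below. Then $|\xi_n-2.2\sqrt n|\le h/3$, and the required inequalities follow on this time interval. On the two end pieces they follow from $bt<\xi_t\le 2h$, its analogue for $\xi'$, and $\xi_n-2h>\sqrt n$. •

**Theorem 2.9** *Let the observations be standard Gaussian in $\mathbb R^2$. Let $V$ consist of $k=k_n$ independent uniform directions, independent of the sample. If $k_n=O(n)$, then*
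$$\liminf_n\Pr(\Lambda_n\ge1)>0.$$

PROOF.- By Theorem 2.6(a), we may assume that $k\ge3$. It is convenient to take $n+1$ as the sample size. Call a point of a sample *free* if it can be moved to a position outside the sample without changing the depth. The existence of a free point gives $\Lambda_{n+1}\ge1$.

Let $Y_1,\dots,Y_n$ be independent standard Gaussian points. Steps 1 and 2 show that the origin is free in $\{0,Y_1,\dots,Y_n\}$ with probability bounded below.

*Step 1: a sufficient condition.* Put $N(x,w)=\#\{i:Y_i\in S_{x,w}\}$ and $N(w)=N(0,w)$. The empirical process indexed by halfplanes is asymptotically equicontinuous [18]. Hence, with probability tending to one,
$$\Big|N(x,w)-N(w)+\frac{n\langle x,w\rangle}{\sqrt{2\pi}}\Big|\le0.01\sqrt n\quad\text{for all }w\text{ and all }|x|\le\frac{10}{\sqrt n}.\tag{8}$$

Call $(w_1,w_2,w_3)$ a *tripod* if $w_2$ and $w_3$ are within an angle $\beta$ of the rotations of $w_1$ by $2\pi/3$ and $-2\pi/3$. We fix $\beta<\pi/12$ so small that every tripod has two properties:

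- $\max_a\langle x,w_a\rangle\ge|x|/3$ for all $x$;
- some convex combination $\sum_a\gamma_aw_a$ with $\gamma_1\ge1/4$ vanishes.

Given a tripod in $V$, let
$$\Delta(w)=N(w)-N(w_1),\qquad s(w)=\#\{i:|\langle Y_i,w_1\rangle|\le20|w-w_1|/\sqrt n\}.$$
We claim that, for large $n$, the origin is free if (8) holds and
$$\begin{aligned}&\Delta(w_2),\Delta(w_3)\le1.2\sqrt n,\\ &\Delta(w)>\min\{s(w),\sqrt n\}\quad\text{for all }w\in\pm V\setminus\{\pm w_1\}.\end{aligned}\tag{9}$$

Wherever the additional point is placed, $n+1$ times the depth of $x$ is at most
$$\Phi(x)=1+\min_aN(x,w_a).$$
Move that point from the origin a small distance $\varepsilon$ along $H_{0,w_1}$. The number of points in $S_{x,w}$ can change only if $w\ne\pm w_1$ and $|\langle x,w\rangle|\le\varepsilon$. For small $\varepsilon$, such a halfplane contains exactly $N(w)$ of the $Y_i$. It therefore suffices to show that $\Phi(x)\le N(w)$ for these pairs $(x,w)$.

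If $|x|\ge10/\sqrt n$, then $\langle x,w_a\rangle\ge10/(3\sqrt n)$ for some $a$. Since $10/(3\sqrt{2\pi})>1.21$, (8) and (9) give $N(x,w_a)\le N(w_1)$. So $\Phi(x)\le N(w_1)+1\le N(w)$.

If $|x|<10/\sqrt n$, averaging (8) with the weights $\gamma_a$ gives
$$\Phi(x)\le1+N(w_1)+0.91\sqrt n\le N(w_1)+\sqrt n.$$
For small $\varepsilon$ we also have $|\langle x,w_1\rangle|\le20|w-w_1|/\sqrt n$, so $\Phi(x)\le N(w_1)+s(w)+1$. By (9), one of these two bounds is at most $N(w)$. This proves the claim.

*Step 2: the probability of (9).* Let $E_l$ be the event that (9) holds for some tripod with $w_1=v_l$. On $E_l$, the direction $v_l$ is the only minimizer of $N$ in $V$. These events are thus disjoint and equally likely, and it suffices to prove that $\Pr(E_1)\ge c/k$.

Let $w_\theta$ be the rotation of $v_1$ by $\theta\in[0,\pi]$. Let $T(\theta)$ be the number of $Y_i$ swept by the line $H_{0,w}$ as $w$ turns from $v_1$ to $w_\theta$. The sweeping angles are independent and uniform on $(0,\pi)$.

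Condition on the directions and on the unordered pairs $\{Y_i,-Y_i\}$. This fixes $T$ and $s$. Each swept point enters or leaves the halfplane according to an independent fair sign. Thus, for a simple symmetric random walk $\xi$,
$$\Delta(w_\theta)=\xi_{T(\theta)},\qquad\Delta(-w_\theta)=\xi'_{n-T(\theta)}.$$

Put $g=\lceil n/(100k)\rceil$. Consider the following conditions on the variables we have fixed.

**A** $(v_1,v_2,v_3)$ is a tripod, and $T\in[n/4,3n/4]$ at the angles corresponding to $\pm v_2$ and $\pm v_3$.

**B** $g\le T\le n-g$ at the angles corresponding to $\pm v_4,\dots,\pm v_k$.

**C** $s(w_\theta)\le AT(\theta)/\sqrt n$ and $s(-w_\theta)\le A(n-T(\theta))/\sqrt n$ whenever $0<T(\theta)<n$.

The angles forbidden in (**B**) have expected total length $2\pi g/(n+1)$. With probability at least $1/2$ their length is at most $4\pi g/n$. So (**B**) has probability at least $\frac12(1-4g/n)^k$, which is bounded below because $k=O(n)$.

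The tripod event has a fixed positive probability and is independent of (**B**). Given that event, the rest of (**A**) has probability tending to one. Hence (**A**) and (**B**) hold together with probability at least some $c_1>0$.

Now apply (3) to the sweeping angles, counted from both ends, and to the numbers $|\langle Y_i,v_1\rangle|$. For a large constant $A_0$, with probability at least $1-c_1/2$,
$$\#\{i:|\langle Y_i,v_1\rangle|\le u\}\le A_0nu,\qquad n\theta\le A_0T(\theta),\qquad n(\pi-\theta)\le A_0(n-T(\theta))$$
for all $u>0$ and all $\theta$ with $0<T(\theta)<n$. This gives (**C**) with $A=20A_0^2$.

So the three conditions hold with probability at least $c_1/2$. Under them, the event of Lemma 2.8 implies (9). Therefore $\Pr(E_1)\ge c_2g/n\ge c_2/(100k)$, as required.

*Step 3: from the origin to an observation.* Condition on one observation being $z$, with $|z|\le n^{-1/2}$, and translate the sample by $-z$. The other $n$ points then have a likelihood ratio $L$ with respect to $(Y_1,\dots,Y_n)$ which satisfies $E(1/L)=e^{n|z|^2}\le e$. By the Cauchy–Schwarz inequality, an event of probability $c$ for the $Y_i$ and the directions has probability at least $c^2/e$ for the translated sample. So $z$ is free with probability bounded below.

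Let $F$ be the number of free observations in the disc $|z|\le n^{-1/2}$. This disc has probability of order $1/n$. Hence $EF$ is bounded below and $EF^2$ is bounded above. The result follows from $\Pr(F\ge1)\ge(EF)^2/EF^2$. •
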